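# ON THE NUMBER OF STABLE LIMIT POINTS OF THE ALTERNATING LEAST SQUARES METHOD FOR RANK-ONE APPROXIMATION TO GAUSSIAN TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating least squares method for rank-one tensor approximation is known to converge, but its limit depends on the starting point. Wang and Chu asked how the number of limits varies with the size of a Gaussian tensor. This paper answers the question for the stable limits, which are the locally best rank-one approximations. Fix the order $k\ge3$, let $n$ be the second largest dimension, and let $d$ be the sum of the $k-2$ smallest dimensions, each reduced by one. We prove that the number is $(n/d)^{d/6}e^{O(d)}$, both in expectation and with any prescribed probability less than one. The estimate is uniform in the format and does not involve the largest dimension. It gives the exact order of growth when $d$ is bounded, and the asymptotic value of the logarithm whenever $d=o(n)$. For large $n/d$ we also determine, up to constant factors, how far most stable limits fall short of the best rank-one approximation.

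**Key words.** rank-one tensor approximation, alternating least squares, local optimizers, random tensors, largest singular value

**AMS subject classifications.** 15A69, 60B20, 60G15, 65F99

## 1. Introduction.

Let $T\in\mathbb R^{I_1\times\cdots\times I_k}$ be a tensor of order $k\ge3$, with its modes arranged so that $I_1\ge\cdots\ge I_k\ge2$. Finding a rank-one tensor nearest to $T$ amounts to maximizing

$$\lambda(x)=\langle T,u^{(1)}\otimes\cdots\otimes u^{(k)}\rangle,\qquad x=(u^{(1)},\dots,u^{(k)}),$$

over unit vectors $u^{(j)}\in\mathbb R^{I_j}$. The alternating least squares (ALS) method, also called the high-order power method, maximizes $\lambda$ over one factor at a time in cyclic order.

The convergence of this iteration is well understood. Wang and Chu [17] proved it for almost all tensors, Uschmajew [16] removed the exceptional set, and Hu and Li [11] showed that the rate is generically linear. Less is known about where the iterates go. Running ALS repeatedly on Gaussian $10\times5\times3$ tensors, Wang and Chu observed between one and four limits per tensor. They left open how this number depends on the size of the tensor [17, section 3.4].

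This paper addresses that question. We call a tensor or matrix *Gaussian* if its entries are independent standard normal variables. We count the *stable* limit points, those that attract a whole neighborhood, and denote their number by $M$. Throughout,

$$N=I_1,\qquad n=I_2,\qquad d=\sum_{j=3}^k(I_j-1),\qquad r=\sqrt N+\sqrt n .$$

Our main result, Theorem 3.8, states that a Gaussian tensor satisfies

$$e^{-Cd}\Big(\frac nd\Big)^{d/6}\le M\le e^{Cd}\Big(\frac nd\Big)^{d/6}\tag{1.1}$$

with probability at least $1-\varepsilon$, where $C$ depends only on $k$ and $\varepsilon$.

A generic matrix has one stable limit point. By (1.1), a Gaussian $n\times n\times2$ tensor has on the order of $n^{1/6}$. With a third dimension of three, as in the experiment of [17], the order is $I_2^{1/3}$, however large $I_1$ may be. For $n\times n\times m$ tensors the same formula covers the whole passage from polynomial growth, when $m$ is fixed, to exponential growth, when $m$ is a small multiple of $n$.

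We also locate the values of $\lambda$ at these points when $n/d$ is large (Theorem 3.9). Most lie within $O(d^{2/3}n^{-1/6})$ of $r$. The optimal value exceeds $r$ by an amount of exact order $(d\log(n/d))^{2/3}n^{-1/6}$, and no stable limit point misses the optimum by more than that order.

The proof regards $T$ as a $d$-parameter family of $N\times n$ matrices and has four steps.

1. A resolvent trace controls how fast the norm of a matrix in the family drops when the parameter moves.
2. This trace is rarely large, since the norm of a Gaussian matrix is rarely small. That gives the upper bound.
3. Under a suitable exponential weight, nearly every parameter lies within distance $O((d/n)^{1/6})$ of a local maximizer.
4. The total weight is unlikely to be small, since leading singular vectors at distant parameters are nearly orthogonal. Comparing volumes then gives the lower bound.

Section 2 collects the tools. The four steps occupy sections 3.1 to 3.4, and the estimate on singular vectors is proved in section 5.

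We do not identify the factor $e^{O(d)}$ in (1.1). In particular, when $d$ is as large as $n$, as it essentially is for cubical tensors, our lower bound says no more than $M\ge1$. We also do not estimate the sizes of the basins of attraction.

## 2. Preliminaries.

The letters $c,C$ denote positive constants that may change from line to line and, unless stated otherwise, depend at most on $k$. Numbered constants stay fixed. We write $\|A\|$ for the spectral norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $m_j=I_j-1$.

### 2.1. Matrix slices.

Let $\mathcal P$ be the set of tensors $z=z_3\otimes\cdots\otimes z_k$ with unit factors $z_j\in\mathbb R^{I_j}$. Let $\mu$ be the law of $z$ when the factors are independent and uniform. Contracting $T$ with $z$ gives an $N\times n$ matrix $A(z)$, and we set

$$f(z)=\|A(z)\|=\max_{|u|=|v|=1}\langle T,u\otimes v\otimes z\rangle .$$

If $T$ is Gaussian, so is each $A(z)$, and corresponding entries of $A(z)$ and $A(z')$ have correlation $\langle z,z'\rangle$.

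For $0<s<1$ put $\operatorname{Cap}(z,s)=\{z'\in\mathcal P:\langle z,z'\rangle^2\ge1-s^2\}$. Then

$$\mu(\operatorname{Cap}(z,s))\le s^d.\tag{2.1}$$

Indeed, membership forces $1-\langle z_j,z_j'\rangle^2\le s^2$ for every $j$. These variables are independent with laws $\mathrm{Beta}(m_j/2,1/2)$. Such a law has increasing density relative to $\mathrm{Beta}(m_j/2,1)$, so the $j$th condition has probability at most $s^{m_j}$.

### 2.2. Stable limit points.

Suppose that $\lambda(x)>0$ and that ALS converges to $x$ from every starting point in a neighborhood of $x$. We then call the tensor $\lambda(x)\,u^{(1)}\otimes\cdots\otimes u^{(k)}$ a *stable limit point*. Its *level* is

$$n^{1/6}(\lambda(x)-r).$$

Each such tensor arises from $2^{k-1}$ choices of signs in $x$ and is counted once in $M$.

Given $x$, choose orthonormal bases whose first vectors are the $u^{(j)}$. In these bases $\lambda(x)$ is the entry of $T$ with all indices equal to one. The gradient on the product of spheres consists of the entries with exactly one index different from one. The Hessian is $W-\lambda I$, where $W$ is symmetric with zero diagonal blocks, and its $(i,j)$ block, of size $m_i\times m_j$, holds the entries whose indices differ from one exactly in positions $i$ and $j$.

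Thus $x$ is stationary with value $\lambda>0$ exactly when $T=\lambda\,u^{(1)}\otimes\cdots\otimes u^{(k)}+Y$, with $Y$ normal to the manifold of rank-one tensors. The map $(x,\lambda,Y)\mapsto T$ has Jacobian $|\det(\lambda I-W)|$; this is the computation of Draisma and Horobeţ [9]. By Sard's theorem, for almost every $T$ all stationary points with $\lambda>0$ are nondegenerate. For Gaussian $T$ and Borel $J\subset(0,\infty)$, the area formula gives

$$\mathbb E\,\#\{\text{local maximizers with value in }J\}=\Big(\prod_{j=1}^k\nu_{m_j}\Big)\,\mathbb E\big[\mathbf 1_{\lambda\in J}\,{\det}_+(\lambda I-W)\big].\tag{2.2}$$

Here $\nu_m=(2\pi)^{-m/2}\operatorname{vol}(\mathbb S^m)$, and $\det_+$ is the determinant on positive definite matrices and zero on all others. On the right, $\lambda$ and the free entries of $W$ are independent standard normal variables. Formula (2.2) also holds for $k=2$.

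**Lemma 2.1.** *For almost every $T$, a point $x$ with $\lambda(x)>0$ gives a stable limit point if and only if it is a local maximizer of $\lambda$. Every local maximizer $z$ of $f$ with $f(z)>0$ gives a stable limit point of value $f(z)$, and different pairs $\pm z$ give different ones.*

*Proof.* ALS never decreases $\lambda$, so a point attracting a neighborhood is a local maximizer.

Conversely, let $x$ be a nondegenerate local maximizer. For small $\epsilon>0$, the closure of the path component $V$ of $\{\lambda>\lambda(x)-\epsilon\}$ containing $x$ contains no other stationary point. An ALS update moves one factor to the maximizer of a linear function on a sphere, and that function increases along the connecting arc. Hence iterates starting in $V$ stay in $V$. Their cluster points are stationary [17, section 3], so they converge to $x$.

Finally, if $z$ maximizes $f$ locally and $(u,v)$ is a leading singular pair of $A(z)$, then $(u,v,z_3,\dots,z_k)$ maximizes $\lambda$ locally. The tensor $u\otimes v\otimes z$ determines $\pm z$. □

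In particular, $M\ge1$ almost surely.

### 2.3. Gaussian tools.

We use two classical inequalities [1, Chapter 2].

*Concentration.* If $F$ is an $s$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F-\mathbb EF\ge x)\le e^{-x^2/(2s^2)}$ for $x\ge0$.

*Comparison (Sudakov–Fernique).* If two continuous Gaussian processes on a compact set have the same means, and the increments of the first have no larger variances than those of the second, then the first has no larger expected maximum.

Since $1-ab\le(1-a)+(1-b)$ for $a,b\in[-1,1]$, comparison allows us to replace $\langle G,x_1\otimes\cdots\otimes x_p\rangle$, for Gaussian $G$ and unit vectors $x_j$, by $\sum_j\langle g_j,x_j\rangle$ with independent Gaussian vectors $g_j$. This is the familiar proof that $\mathbb E\|A\|\le r$ for a Gaussian $N\times n$ matrix [8].

The singular values $\sigma_1>\cdots>\sigma_n$ of such a matrix have joint density proportional to

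$$\prod_i\sigma_i^{N-n}e^{-\sigma_i^2/2}\prod_{i<j}(\sigma_i^2-\sigma_j^2).\tag{2.3}$$

Write $\zeta(A)=n^{1/6}(\|A\|-r)$.

**Lemma 2.2.** *For a Gaussian $N\times n$ matrix with $N\ge n$ and all $\xi\ge0$, we have $\mathbb P(|\zeta(A)|\ge\xi)\le Ce^{-c\xi^{3/2}}$, with absolute constants.*

*Proof.* Ledoux and Rider [13, Theorem 2] prove that, for $0<\epsilon\le\sqrt{n/N}$,

$$\mathbb P\big(\|A\|^2\ge r^2(1+\epsilon)\big)\le Ce^{-cN^{3/4}n^{1/4}\epsilon^{3/2}},\qquad \mathbb P\big(\|A\|^2\le r^2(1-\epsilon)\big)\le Ce^{-cN^{3/2}n^{1/2}\epsilon^{3}}.$$

Put $x=\xi n^{-1/6}$. For $x\le\sqrt n$, take $\epsilon=x/r$. Monotonicity extends the bound to $x\le4\sqrt n$. For larger $x$, concentration and $\sqrt N-1\le\mathbb E\|A\|\le r$ give the bound $2e^{-x^2/8}\le2e^{-\xi^{3/2}/8}$. □

## 3. Number of limit points.

Friedland and Ottaviani [10] counted the complex stationary points of a generic tensor, and Draisma and Horobeţ [9] expressed the mean number of real ones as an expected determinant. Both counts include saddle points. For symmetric Gaussian tensors, asymptotic counts come from the theory of spherical spin glasses [2, 15]. That theory has been extended to bipartite models [12, 14] and to nonsymmetric tensors with equal dimensions [7]. For fixed order these extensions concern proportional dimensions, where the counts are exponential in $n$. When $d=o(n)$, the entire logarithm of the count (1.1) is $o(n)$.

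The closest work on the scale relevant here is that of Bao and Cipolloni [3]. They showed that the largest eigenvalue of a one-parameter complex Hermitian random pencil decorrelates at angles of order $n^{-1/6}$. They also found the $(\log n)^{2/3}$ correction to its global maximum, with the exact constant. Our task is to count local maxima, with a number of parameters that may grow with $n$ and with no restriction on $N/n$.

### 3.1. Descent of the norm.

For an $N\times n$ matrix with singular values $\sigma_1\ge\cdots\ge\sigma_n$, define

$$\Phi(t)=t-\frac{N-n}t-\sum_{j=2}^n\frac{2t}{t^2-\sigma_j^2},\qquad D(t)=\Phi(t)-\frac{2t}{t^2-\sigma_1^2}.$$

These functions increase on $(\sigma_2,\infty)$ and $(\sigma_1,\infty)$, respectively. For $t>\sigma_1$,

$$\Phi(t)\le D(t)+\frac2{t-\sigma_1},\qquad D(t)\le t-\frac Nt\le2(t-\sqrt N).\tag{3.1}$$

With a number $0<y\le8\sqrt n$ we associate

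$$s^2=\frac y{16\sqrt n},\qquad\rho=\sqrt{1-s^2},\qquad\delta=\frac{y^2}{256\sqrt n}.\tag{3.2}$$

Note that $\rho^2\ge1/2$, $\delta\le\sqrt n/4$, and $\delta^2/s^2=y^3/(4096\sqrt n)$.

**Lemma 3.1.** *Let $A$ be a fixed matrix with $\|A\|<t\le\sqrt N+3\sqrt n$ and $D(t)\ge y$. For independent Gaussian vectors $g,g'$,*

$$\mathbb E\max_{|u|=|v|=1}\big[\rho\,u^\top Av+s\langle g,u\rangle+s\langle g',v\rangle\big]\le t-4\delta .$$

*Proof.* Put $a_1=\operatorname{tr}(t^2I-AA^\top)^{-1}$ and $a_2=\operatorname{tr}(t^2I-A^\top A)^{-1}$. Then

$$a_1=a_2+(N-n)/t^2,\qquad D(t)=t(1-a_1-a_2).$$

Since $D(t)>0$, we have $a_1<1$, $t>\sqrt N$, and $ta_2\le(t^2-N+n)/(2t)\le4\sqrt n$.

For positive $t_1,t_2$ with $t_1t_2=t^2$, the matrix

$$H=\begin{bmatrix}t_1I&-A\\-A^\top&t_2I\end{bmatrix}$$

is positive definite, and $\operatorname{tr}H^{-1}=t_2a_1+t_1a_2$. With $w=(u,v)$ and $\bar g=(g,g')$, the expression being maximized is

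$$\frac\rho2(t_1+t_2)-\frac\rho2w^\top Hw+s\langle\bar g,w\rangle\le\frac\rho2(t_1+t_2)+\frac{s^2}{2\rho}\bar g^\top H^{-1}\bar g .$$

The right side has mean $[t_1(\rho^2+s^2a_2)+t_2(\rho^2+s^2a_1)]/(2\rho)$. Its minimum over $t_1t_2=t^2$ equals

$$\Big(t^2-s^2tD(t)+\frac{s^4t^2a_1a_2}{\rho^2}\Big)^{1/2}\le t-\frac{s^2D(t)}2+\frac{s^4ta_1a_2}{2\rho^2}\le t-\frac{s^2y}2+4s^4\sqrt n=t-4\delta.\qquad\square$$

A Gaussian matrix stays Gaussian when it is mixed with an independent copy. Therefore it can only rarely satisfy the hypothesis of Lemma 3.1.

**Lemma 3.2.** *If $A$ is Gaussian and $20n^{1/6}\le y\le8\sqrt n$, then*

$$\mathbb P\big(D(\sigma_1+\delta)\ge y\big)\le Ce^{-cy^3/\sqrt n}.$$

*Proof.* Let $B$ be an independent copy of $A$, so that $A'=\rho A+sB$ is Gaussian. Suppose that $\sigma_1\le r+\delta$ and $D(\sigma_1+\delta)\ge y$. Comparison and Lemma 3.1, with $t=r+2\delta$, give $\mathbb E[\|A'\|\mid A]\le r-2\delta$. By concentration, $\|A'\|\le r-\delta$ with conditional probability at least $1-e^{-\delta^2/(2s^2)}\ge1/2$. The probability in question is therefore at most

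$$\mathbb P(\|A\|>r+\delta)+2\,\mathbb P(\|A'\|\le r-\delta).$$

Apply Lemma 2.2. □

### 3.2. Upper bound.

**Proposition 3.3.** *For a Gaussian tensor of any format and any $\xi\ge0$, the expected number of stable limit points whose level has absolute value at least $\xi$ is at most*

$$(n/d)^{d/6}\exp(Cd-c\xi^{3/2}).$$

*Proof.* In (2.2), separate the first two modes from the others:

$$W=\begin{bmatrix}W_0&G\\G^\top&W_1\end{bmatrix},\qquad S=\lambda I_d-W_1-G^\top(\lambda I-W_0)^{-1}G.$$

Then $\det_+(\lambda I-W)=\det_+(\lambda I-W_0)\det_+S$. The off-diagonal block of $W_0$ is a Gaussian $(N-1)\times(n-1)$ matrix. Call its singular values $\sigma_2,\dots,\sigma_n$. The eigenvalues of $W_0$ are $\pm\sigma_j$ together with $N-n$ zeros, so

$${\det}_+(\lambda I-W_0)=\mathbf 1_{\lambda>\sigma_2}\,\lambda^{N-n}\prod_{j\ge2}(\lambda^2-\sigma_j^2).$$

By (2.3), weighting with this factor gives $\sigma=(\lambda,\sigma_2,\dots,\sigma_n)$ the law of the singular values of a Gaussian $N\times n$ matrix $A$. The total weight is $2/(\nu_{m_1}\nu_{m_2})$, by (2.2) for matrices, which have two local maximizers $\pm(u,v)$. Writing $\sigma_1$ for $\lambda$, the expected number we seek is thus

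$$2^{2-k}\Big(\prod_{j\ge3}\nu_{m_j}\Big)\,\mathbb E\big[\mathbf 1_{|\zeta(A)|\ge\xi}\,{\det}_+S\big].\tag{3.3}$$

Stirling's formula gives $\nu_m\le(C/m)^{m/2}$. By convexity of $m\log m$, the prefactor in (3.3) is at most $(C/d)^{d/2}$.

Since $W_1$ has zero diagonal, the entries $S_{ii}$ are independent and identically distributed given $\sigma$. Hadamard's inequality yields

$$\mathbb E[{\det}_+S\mid\sigma]\le\big(\mathbb E[(S_{11})_+\mid\sigma]\big)^d.$$

Let $\theta=n^{-1/6}$, and let $w$ run through the eigenvalues of $W_0$. Using $\log(1+2x)\ge2x/(1+x)$ for $x\ge0$, we obtain

$$\log\mathbb E[e^{\theta S_{11}}\mid\sigma]=\theta\sigma_1-\frac12\sum_w\log\Big(1+\frac{2\theta}{\sigma_1-w}\Big)\le\theta\sigma_1-\sum_w\frac\theta{\sigma_1+\theta-w}\le\theta\,\Phi(\sigma_1+\theta).$$

The inequality $x_+\le\theta^{-1}\log(1+e^{\theta x})$, Jensen's inequality, and (3.1) now give

$$\mathbb E[(S_{11})_+\mid\sigma]\le\Phi(\sigma_1+\theta)_++\theta^{-1}\le X+3n^{1/6},\qquad X:=D(\sigma_1+\theta)_+ .$$

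For $20n^{1/6}\le y\le8\sqrt n$ we have $\theta\le\delta$, so Lemma 3.2 gives $\mathbb P(X\ge y)\le Ce^{-cy^3/\sqrt n}$. For $y\ge8\sqrt n$, the event $X\ge y$ forces $\sigma_1\ge r+y/4$ by (3.1), and so has probability at most $e^{-y^2/32}$. Integrating these tails and using $d\le kn$,

$$\big(\mathbb E(X+3n^{1/6})^{2d}\big)^{1/(2d)}\le C\big(n^{1/6}d^{1/3}+d^{1/2}\big)\le Cn^{1/6}d^{1/3}.$$

By the Cauchy–Schwarz inequality and Lemma 2.2, expression (3.3) is at most

$$(C/d)^{d/2}\,(Cn^{1/6}d^{1/3})^d\,e^{-c\xi^{3/2}}.\qquad\square$$

### 3.3. Enclosed local maximizers.

For the lower bound, let $K\ge1$ be a parameter and put

$$\Lambda=Kd,\qquad\beta=\Lambda^{1/3}n^{1/6},\qquad\varphi(A)=\frac{e^{\beta\|A\|}}{\mathbb Ee^{\beta\|A\|}},$$

where the expectation is over a Gaussian matrix. By Lemma 2.2 and Jensen's inequality, there is an absolute constant $C_1\ge1$ with

$$\varphi(A)\le e^{\Lambda^{1/3}(\zeta(A)+C)},\qquad\mathbb E\varphi^4\le e^{C_1\Lambda},\qquad\mathbb E\varphi^2\le e^{C_1\Lambda/2}.\tag{3.4}$$

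We will have $\Lambda\le n$, and we use (3.2) with $y=\beta/2$. Thus

$$s^2=\tfrac1{32}(\Lambda/n)^{1/3},\qquad\beta\delta=2^{-10}\Lambda,\qquad\delta^2/s^2=2^{-15}\Lambda.\tag{3.5}$$

Given $T$ and a constant $c_1>0$, call $z\in\mathcal P$ *good* if

1. $\varphi(A(z))\le e^{C_1\Lambda}$;
2. $\zeta(A(z))\ge c_1\Lambda^{2/3}$;
3. $f(z')<f(z)$ for every $z'\in\mathcal P$ with $\langle z,z'\rangle=\rho$.

If $z$ is good, the maximum of $f$ on $\{z':\langle z,z'\rangle\ge\rho\}$ is attained where the inequality is strict. Hence $f$ has a local maximizer $z^*$ with

$$f(z^*)\ge f(z),\qquad z\in\operatorname{Cap}(z^*,s).\tag{3.6}$$

**Lemma 3.4.** *There are absolute constants $c_1,c_2\in(0,1/2]$ such that, if $K$ is sufficiently large in terms of $k$ and $\Lambda/n$ is sufficiently small, then for Gaussian $T$ and every $z$,*

$$\mathbb E\big[\varphi(A(z))\,\mathbf 1_{z\text{ is not good}}\big]\le e^{-2c_2\Lambda}.$$

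*Proof.* Write $A=A(z)$, and let $\mathbb Q$ be the law of $T$ weighted by $\varphi(A)$. Under $\mathbb Q$, the contractions of $T$ with unit tensors orthogonal to $z$ remain Gaussian and independent of $A$. It suffices to show that each condition fails with $\mathbb Q$-probability at most $Ce^{-c\Lambda}$, with absolute constants. For condition 1 this follows from (3.4) and Markov's inequality.

We first show that

$$\mathbb Q\big(D(\sigma_1+\delta)<y\big)\le e^{-\beta\delta/4}.\tag{3.7}$$

By (2.3), the logarithm of the $\mathbb Q$-density of the singular values has derivative $\beta-\Phi(\sigma_1)$ with respect to $\sigma_1$. Consider the set where $\Phi(\sigma_1+\delta)\le3\beta/4$. Since $\Phi$ increases, translating $\sigma_1$ by $\delta$ multiplies the density at each point of this set by at least $e^{\beta\delta/4}$. The translated set has probability at most one, so the set itself has probability at most $e^{-\beta\delta/4}$. Outside it, (3.1) and (3.5) give $D(\sigma_1+\delta)\ge3\beta/4-2/\delta\ge y$ for large $K$. This proves (3.7).

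For condition 2, (3.4) and Lemma 3.2 give

$$\mathbb Q\big(D(\sigma_1+\delta)\ge y,\ \zeta(A)<c_1\Lambda^{2/3}\big)\le e^{c_1\Lambda+C\Lambda^{1/3}}\cdot Ce^{-c\Lambda/8}.$$

Together with (3.7), this suffices once $c_1$ is small enough.

For condition 3, note that

$$\mathbb Q(\sigma_1>r+\sqrt n)\le(\mathbb E\varphi^2)^{1/2}e^{-n/4}\le e^{-\Lambda}$$

when $\Lambda/n$ is small. By this and (3.7), we may condition on a matrix $A$ to which Lemma 3.1 applies with $t=\sigma_1+\delta$. If $\langle z,z'\rangle=\rho$, then $z'=\rho z+sh$ with $h$ a unit tensor orthogonal to $z$. The maximum of $f$ over these $z'$ is

$$Y=\max_{u,v,z'}\big[\rho\,u^\top Av+s\langle T,u\otimes v\otimes h\rangle\big].$$

Comparison and Lemma 3.1 give

$$\mathbb E[Y\mid A]\le\sigma_1-3\delta+\mathbb E\max_{z'}\langle g'',z'\rangle,$$

where $g''$ is a Gaussian tensor and we have dropped the centered term $\rho\langle g'',z\rangle$.

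The signs of the factors of $z'$ can be chosen so that $\langle z_j,z_j'\rangle\ge\rho$ for all $j$. Then $|z_j'-z_j|\le\sqrt2\,s$, and a second comparison bounds the last expectation by

$$\sum_{j\ge3}\sqrt2\,s\sqrt{I_j}\le2s\sqrt{kd}.$$

By (3.5), this is at most $\delta$ when $K\ge2^{17}k$. Hence $\mathbb E[Y\mid A]\le\sigma_1-2\delta$. Since $Y$ is $s$-Lipschitz in the remaining Gaussian variables, the conditional probability that $Y\ge\sigma_1$ is at most $e^{-2\delta^2/s^2}=e^{-2^{-14}\Lambda}$. □

### 3.4. Lower bound.

Set

$$Z=\int\varphi(A(z))\,d\mu(z),\qquad\eta=e^{-c_2\Lambda},\qquad L=\log(n/d).$$

By Lemma 3.4, the points that are not good contribute at most $\eta^2$ to $\mathbb EZ=1$. To obtain a statement about typical tensors, we must show that $Z$ itself is rarely as small as $\eta$. We need the following estimate, whose proof is in the appendix.

**Theorem 3.5.** *Let $A,B$ be independent Gaussian $N\times n$ matrices with $N\ge n$, and let $A'=\varrho A+\sqrt{1-\varrho^2}\,B$ with $|\varrho|<1$. Let $(u,v)$ and $(u',v')$ be the leading singular pairs of $A$ and $A'$, and put $R=\langle uv^\top,u'v'^\top\rangle$. Then, with absolute constants,*

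$$\mathbb P(|R|>q)\le C\exp\big(-c(1-|\varrho|)^4nq^2\big)\qquad(q>0).$$

We combine this with the device, due to Comets and Neveu [6], of viewing a Gaussian partition function as the final value of a martingale.

**Lemma 3.6.** *Let $c_0=1/(96(C_1+1))$. For every $\varepsilon>0$ there are $K_0$ and $L_0$ such that $\mathbb P(Z\le\eta)\le\varepsilon/2$ whenever $L\ge L_0$ and $K_0\le K\le c_0L$.*

*Proof.* Realize $T$ as the value at time one of a standard Brownian motion $T_\tau$ in tensor space. Write $\mathbb E_\tau$ for expectation given the path up to time $\tau$, and put

$$Z_\tau=\mathbb E_\tau Z,\qquad\Xi_\tau(z)=\mathbb E_\tau\nabla\varphi(A(z)).$$

Here $\nabla\varphi(A)=\beta\varphi(A)uv^\top$ almost everywhere. The Clark–Ocone formula reads

$$\varphi(A(z))=1+\int_0^1\langle\Xi_\tau(z)\otimes z,dT_\tau\rangle.$$

Consequently $\mathbb E\int_0^1|\Xi_\tau(z)|^2d\tau\le\mathbb E\varphi^2$, and the quadratic variation of $Z_\tau$ satisfies

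$$\frac{d[Z]_\tau}{d\tau}=\Big|\int\Xi_\tau(z)\otimes z\,d\mu(z)\Big|^2\le\iint|\langle\Xi_\tau(z),\Xi_\tau(z')\rangle|\,d\mu(z)\,d\mu(z').\tag{3.8}$$

Let $s_1=e^{-(C_1+1)K}$. Call a pair $(z,z')$ *near* if $z'\in\operatorname{Cap}(z,s_1)$, and *far* otherwise.

By (2.1), near pairs contribute at most $s_1^d\int|\Xi_\tau|^2d\mu$ to (3.8). The expected time integral of this contribution is at most $s_1^d\,\mathbb E\varphi^2\le e^{-\Lambda}\le\eta^2$.

For a far pair, take two conditionally independent continuations of the path after time $\tau$. Let $A$ be the slice at $z$ of the first endpoint, and $A'$ the slice at $z'$ of the second. For any $q>0$,

$$|\langle\Xi_\tau(z),\Xi_\tau(z')\rangle|=\beta^2\big|\mathbb E_\tau[\varphi(A)\varphi(A')R]\big|\le\beta^2q\,\mathbb E_\tau\varphi(A)\,\mathbb E_\tau\varphi(A')+\beta^2\,\mathbb E_\tau[\varphi(A)\varphi(A')\mathbf 1_{|R|>q}].$$

Choose $q=\gamma\Lambda/\beta^2$ with $\gamma=c_2\varepsilon/4$. The first term then contributes at most $\gamma\Lambda Z_\tau^2$ to (3.8).

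To bound the second term, observe that unconditionally $(A,A')$ is a pair as in Theorem 3.5, with $\varrho=\tau\langle z,z'\rangle$ and $1-|\varrho|\ge s_1^2/2$. The choice of $c_0$ gives $s_1^8\ge e^{-L/12}$. For large $L$ we also have

$$nq^2=\gamma^2\Lambda(e^L/K)^{1/3}\ge\gamma^2\Lambda e^{L/4},\qquad\beta^2\le n\le e^{(L+1)\Lambda}.$$

By Hölder's inequality, (3.4), and Theorem 3.5, the second term has mean at most

$$C\exp\big((L+1+C_1/2)\Lambda-c\gamma^2\Lambda e^{L/6}\big).$$

This is at most $\eta^2$ when $L\ge L_0$.

Now consider the nonnegative function

$$\Gamma(x)=\frac{x+\eta}{1+\eta}-1-\log\frac{x+\eta}{1+\eta},\qquad x\ge0.$$

It has bounded derivative, $\Gamma(1)=0$, and $\Gamma''(x)=(x+\eta)^{-2}$. Itô's formula and the preceding bounds give

$$\mathbb E\Gamma(Z)=\frac12\,\mathbb E\int_0^1\frac{d[Z]_\tau}{(Z_\tau+\eta)^2}\le\frac{\gamma\Lambda+2}2.$$

For $x\le\eta$ and large $K$, we have $\Gamma(x)\ge-1-\log(2\eta)\ge c_2\Lambda/2$. Therefore

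$$\mathbb P(Z\le\eta)\le\frac\varepsilon4+\frac2{c_2\Lambda}\le\frac\varepsilon2$$

when $K_0$ is large enough. □

**Proposition 3.7.** *For every $k\ge3$ and $\varepsilon>0$ there are $K_0$ and $L_0$ with the following property. If $L\ge L_0$ and $K_0\le K\le c_0L$, then with probability at least $1-\varepsilon$ a Gaussian tensor has at least $e^{-CKd}(n/d)^{d/6}$ stable limit points of level at least $c_1(Kd)^{2/3}$.*

*Proof.* Since $\Lambda/n\le Le^{-L}$, both Lemma 3.4 and Lemma 3.6 apply for large $K_0$ and $L_0$. By Markov's inequality, the points that are not good contribute at most $\eta/2$ to $Z$, except with probability $2\eta\le\varepsilon/2$. So with probability at least $1-\varepsilon$ the good points contribute at least $\eta/2$. By condition 1, their measure is then at least $\frac12\eta e^{-C_1\Lambda}$.

By (3.6), the good points are covered by the sets $\operatorname{Cap}(z^*,s)$, where $z^*$ ranges over local maximizers of $f$ with $\zeta(A(z^*))\ge c_1\Lambda^{2/3}$. The points $\pm z^*$ give the same cap. By (2.1) and (3.5), each cap has measure at most

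$$s^d\le(Kd/n)^{d/6}\le e^\Lambda(d/n)^{d/6}.$$

There are thus at least $\frac12\eta e^{-(C_1+1)\Lambda}(n/d)^{d/6}$ such pairs $\pm z^*$. Lemma 2.1 completes the proof. □

We can now prove the main result.

**Theorem 3.8.** *For every $k\ge3$ and $\varepsilon\in(0,1)$ there is $C=C(k,\varepsilon)$ such that, for every format $I_1\ge\cdots\ge I_k\ge2$, the number $M$ of stable limit points of a Gaussian tensor satisfies*

$$e^{-Cd}(n/d)^{d/6}\le M\le e^{Cd}(n/d)^{d/6}$$

*with probability at least $1-\varepsilon$. The same bounds hold for $\mathbb EM$, with $C=C(k)$. In particular, along any sequence of formats of fixed order with $n/d\to\infty$,*

$$\frac{\log M}{d\log(n/d)}\longrightarrow\frac16\quad\text{in probability}.$$

*Proof.* Proposition 3.3 with $\xi=0$ bounds $\mathbb EM$ from above, and Markov's inequality then bounds $M$ outside an event of probability $\varepsilon/2$.

For the lower bound, take $K_0,L_0$ from Proposition 3.7 with $\varepsilon/2$ in place of $\varepsilon$, and enlarge $L_0$ so that $c_0L_0\ge K_0$. If $L\ge L_0$, apply the proposition with $K=K_0$. If $L<L_0$, then $M\ge1\ge e^{-L_0d/6}(n/d)^{d/6}$. The lower bound for $\mathbb EM$ follows by taking $\varepsilon=1/2$. □

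### 3.5. Quality of the local optimizers.

The same two propositions measure what is lost when ALS stops at a stable limit point other than the best one.

**Theorem 3.9.** *For every $k\ge3$ and $\varepsilon\in(0,1)$ there are positive constants $c,C,L_0$, depending only on $k$ and $\varepsilon$, such that a Gaussian tensor with $L=\log(n/d)\ge L_0$ has the following properties with probability at least $1-\varepsilon$.*

(a) *Every stable limit point has value within $C(dL)^{2/3}n^{-1/6}$ of $\sqrt N+\sqrt n$.*

(b) *The best rank-one approximation satisfies*

$$c\,(dL)^{2/3}n^{-1/6}\le\max_x\lambda(x)-\sqrt N-\sqrt n\le C(dL)^{2/3}n^{-1/6}.$$

(c) *All but a fraction $\varepsilon$ of the stable limit points have value within $Cd^{2/3}n^{-1/6}$ of $\sqrt N+\sqrt n$.*

*Proof.* We use four events, each failing with probability at most $\varepsilon/4$.

For (a), take $\xi$ to be a large multiple of $(dL)^{2/3}$ in Proposition 3.3. The expected number of exceptions is then at most $\varepsilon/4$. This also gives the upper bound in (b), since a global maximizer is stable. The lower bound in (b) is Proposition 3.7 with $K=c_0L$.

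For (c), use the lower bound on $M$ from Theorem 3.8, and take $\xi$ to be a large multiple of $d^{2/3}$ in Proposition 3.3. By Markov's inequality, the number of exceptions exceeds $\varepsilon$ times that lower bound with probability at most $\varepsilon/4$. □

## 4. Conclusion.

For a Gaussian tensor of fixed order, the number of stable limits of rank-one ALS is $(n/d)^{d/6}e^{O(d)}$. The largest mode affects at most the factor $e^{O(d)}$, the second largest enters through a power, and the remaining modes set the exponent. When $n/d$ is large, the stable limits are numerous and all have nearly optimal value. Most of them nevertheless miss the optimum by an amount of order $(d\log(n/d))^{2/3}n^{-1/6}$.

We have not decided whether $M/n^{d/6}$ tends to a constant when $I_3,\dots,I_k$ and the ratio $N/n$ are fixed. The probability that ALS reaches the best approximation from a random start also remains to be determined, since it depends on the sizes of the basins as well as on their number.

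## 5. Appendix: Proof of Theorem 3.5.

The sensitivity of a leading eigenvector to noise was established by Chatterjee [5] for Gaussian Hermitian matrices, and by Bordenave, Lugosi, and Zhivotovskiy [4] for Wigner matrices. We need an exponential tail that is uniform in $N/n$. The idea is that a large overlap $R$ would let a perturbation along $uv^\top$ raise the norm of $A'$, whereas a rank-one perturbation of moderate size has almost no effect on that norm.

Replacing $A$ by $-A$ if necessary, assume $0\le\varrho<1$. In this section put

$$s=\sqrt{1-\varrho^2},\qquad\kappa=\tfrac12(1-\varrho)^2\sqrt n,\qquad\omega=\varrho r+2\kappa .$$

### 5.1. A bordered matrix.

Let $\widetilde B$ be a Gaussian $(N+1)\times(n+1)$ matrix independent of $A$, and define the $1$-Lipschitz function

$$\Psi(A)=\mathbb E_{\widetilde B}\left\|\begin{bmatrix}\omega&0\\0&\varrho A\end{bmatrix}+s\widetilde B\right\|.$$

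**Lemma 5.1.** *We have $\mathbb E\Psi(A)\le r+C$, with an absolute constant $C$.*

*Proof.* The matrix inside the norm has the form

$$\begin{bmatrix}\omega+sg_0&sg'^\top\\sg&\widehat A\end{bmatrix},$$

where $g_0,g,g',\widehat A$ are independent and Gaussian. Write unit test vectors as $(a_1,p_1\bar u)$ and $(a_2,p_2\bar v)$, with $\bar u,\bar v$ unit vectors and $p_i=\sqrt{1-a_i^2}$.

Conditionally on $g_0,g,g'$, comparison lets us replace $p_1p_2\,\bar u^\top\widehat A\bar v$ by $p_1p_2(\langle h,\bar u\rangle+\langle h',\bar v\rangle)$, with new Gaussian vectors $h,h'$. To check this, let $p,p'$ be the values of $p_1p_2$ at two indices, and let $b_1,b_2$ be the inner products of the corresponding unit vectors. The new increment variance exceeds the old one by

$$(p-p')^2+2pp'(1-b_1)(1-b_2)\ge0.$$

It follows that

$$\mathbb E\Psi(A)\le1+\mathbb E\max_{a_1,a_2}\big[\omega|a_1a_2|+p_1|p_2h+sa_2g|+p_2|p_1h'+sa_1g'|\big].$$

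We have $|p_2h+sa_2g|\le\|[h,g]\|\sqrt{1-\varrho^2a_2^2}$. Since $[h,g]$ is a Gaussian $N\times2$ matrix, $\mathbb E(\|[h,g]\|-\sqrt N)_+\le C$. The last term is treated in the same way. Therefore

$$\mathbb E\Psi(A)\le C+\max_{0\le a_1,a_2\le1}\Big[\omega a_1a_2+\sqrt N\,p_1\sqrt{1-\varrho^2a_2^2}+\sqrt n\,p_2\sqrt{1-\varrho^2a_1^2}\Big].$$

The inner product of the unit vectors $(a_1,p_1)$ and $(\varrho a_2,\sqrt{1-\varrho^2a_2^2})$ satisfies

$$\varrho a_1a_2+p_1\sqrt{1-\varrho^2a_2^2}\le1-\tfrac12(a_1-\varrho a_2)^2,$$

and the same holds with the indices exchanged. Moreover,

$$(a_1-\varrho a_2)^2+(a_2-\varrho a_1)^2\ge2(1-\varrho)^2a_1a_2.$$

As $N\ge n$, the expression being maximized is at most $r+\big(2\kappa-(1-\varrho)^2\sqrt n\big)a_1a_2=r$. □

### 5.2. The overlap.

Testing the matrices $A'\pm\kappa uv^\top$ against $(u',v')$ gives

$$\|A'\|+\kappa|R|\le\max_\pm\|\varrho A\pm\kappa uv^\top+sB\|.\tag{5.1}$$

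The singular values of $\varrho A\pm\kappa uv^\top$ are $|\varrho\sigma_1\pm\kappa|,\varrho\sigma_2,\dots,\varrho\sigma_n$. Add a zero row and a zero column to this matrix. If $\sigma_1\le r+\kappa$, its singular values can then be compared entry by entry with those of the bordered matrix:

$$(|\varrho\sigma_1\pm\kappa|,\,0,\,\varrho\sigma_2,\dots,\varrho\sigma_n)\le(\omega,\,\varrho\sigma_1,\,\varrho\sigma_2,\dots,\varrho\sigma_n).$$

The function $X\mapsto\mathbb E\|X+s\widetilde B\|$ is convex and invariant under left and right orthogonal transformations. On diagonal matrices it is therefore convex and even in each diagonal entry, and hence nondecreasing in the absolute value of each. Since passing to a submatrix cannot increase the norm, we conclude that

$$\mathbb E\big[\|\varrho A\pm\kappa uv^\top+sB\|\ \big|\ A\big]\le\Psi(A)\qquad\text{when }\sigma_1\le r+\kappa.$$

Let $0<x\le\kappa$. By concentration and Lemmas 2.2 and 5.1, the inequalities

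$$\sigma_1\le r+\kappa,\qquad\Psi(A)\le r+C+x,\qquad\|A'\|\ge r-C-x,$$

$$\max_\pm\|\varrho A\pm\kappa uv^\top+sB\|\le\Psi(A)+x$$

all hold outside an event of probability $5e^{-x^2/2}$. When they hold, (5.1) gives $\kappa|R|\le3x+2C$.

We may assume $q\le1$, and we take $x=\kappa q/4$. If $\kappa q\ge8C$, then

$$\mathbb P(|R|>q)\le5e^{-\kappa^2q^2/32}=5e^{-(1-\varrho)^4nq^2/128}.$$

If $\kappa q<8C$, the same bound holds trivially once the factor 5 is replaced by a larger absolute constant. □

## REFERENCES

[1] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, New York, 2007.

[2] A. Auffinger, G. Ben Arous, and J. Černý, *Random matrices and complexity of spin glasses*, Comm. Pure Appl. Math., 66 (2013), pp. 165–201.

[3] Z. Bao and G. Cipolloni, *Numerical radius of non-Hermitian random matrices*, preprint, arXiv:2510.02667, 2025.

[4] C. Bordenave, G. Lugosi, and N. Zhivotovskiy, *Noise sensitivity of the top eigenvector of a Wigner matrix*, Probab. Theory Related Fields, 177 (2020), pp. 1103–1135.

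[5] S. Chatterjee, *Superconcentration and Related Topics*, Springer, Cham, 2014.

[6] F. Comets and J. Neveu, *The Sherrington–Kirkpatrick model of spin glasses and stochastic calculus: The high temperature case*, Comm. Math. Phys., 166 (1995), pp. 549–564.

[7] S. Dartois and B. McKenna, *Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement*, preprint, arXiv:2404.03627, 2024.

[8] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[9] J. Draisma and E. Horobeţ, *The average number of critical rank-one approximations to a tensor*, Linear Multilinear Algebra, 64 (2016), pp. 2498–2518.

[10] S. Friedland and G. Ottaviani, *The number of singular vector tuples and uniqueness of best rank-one approximation of tensors*, Found. Comput. Math., 14 (2014), pp. 1209–1242.

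[11] S. Hu and G. Li, *Convergence rate analysis for the higher order power method in best rank one approximations of tensors*, Numer. Math., 140 (2018), pp. 993–1031.

[12] P. Kivimae, *The ground state energy and concentration of complexity in spherical bipartite models*, Comm. Math. Phys., 403 (2023), pp. 37–81.

[13] M. Ledoux and B. Rider, *Small deviations for beta ensembles*, Electron. J. Probab., 15 (2010), pp. 1319–1343.

[14] B. McKenna, *Complexity of bipartite spherical spin glasses*, Ann. Inst. Henri Poincaré Probab. Stat., 60 (2024), pp. 636–657.

[15] E. Subag, *The complexity of spherical p-spin models—A second moment approach*, Ann. Probab., 45 (2017), pp. 3385–3450.

[16] A. Uschmajew, *A new convergence proof for the higher-order power method and generalizations*, Pac. J. Optim., 11 (2015), pp. 309–321.

[17] L. Wang and M. T. Chu, *On the global convergence of the alternating least squares method for rank-one approximation to generic tensors*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1058–1072.
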